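# CONDITIONING ON THE TRAP: AN ELEMENTARY ANALYSIS OF RIEMANNIAN ADAPTIVE MOMENT ITERATIVE LEARNING CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian adaptive moment iterative learning control (R-ILC) has two guarantees: its gradient norms vanish, and it almost surely does not converge to a prescribed strict saddle. The existing proof of the second combines a long reduction with a general nonconvergence theorem for stochastic processes. This paper gives short, self-contained proofs of both. One Taylor expansion along the update geodesic removes the momentum. Saddles are then excluded by conditioning on convergence and showing that a signed variance of the bounded state must diverge. The argument uses no invariant manifold, stopping time, or escape-probability estimate. It also dispenses with the Hölder conditions and the step-size tail condition of the original theorem.

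## 1 INTRODUCTION

A learning controller that works on a curved surface must improve its commands without leaving the manifold of feasible ones. Anonymous (2027) proposes R-ILC for this purpose, using a Riemannian Adam update in the style of Bécigneul & Ganea (2019). The main result of that paper has two parts: gradient convergence with a rate, and nonconvergence to strict saddles. The first has Euclidean predecessors (Liu & Yuan, 2022; He et al., 2023). The second carries most of the difficulty, since the Hessian may be singular, the preconditioner is random, and the noise may have rank one.

Classical nonconvergence proofs construct an invariant manifold through the equilibrium and estimate the probability of moving away from it (Pemantle, 1990; Brandière & Duflo, 1996; Benaïm, 1999). This approach has been extended to momentum methods (Barakat et al., 2021; Liu & Yuan, 2023) and to Riemannian methods (Hsieh et al., 2023). Anonymous (2027) reduces R-ILC, over three appendices, to a theorem of Raimond & Tarrès (2023). That theorem is itself deduced from continuous-time results, and it requires a Hölder Jacobian and a tail condition. A recent Lyapunov–Perron argument handles $C^1$ fields without noise excitation (Qiu et al., 2026). However, it assumes an initial point with a density and differentiable, invertible sample maps, which the R-ILC hypotheses do not provide.

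Our idea is to study the process conditioned on being trapped. Conditioning on an event of positive probability adds only a square-summable bias to the noise. The noise therefore still spreads the state in the unstable directions, and the drift amplifies this spread without bound. Because the spread is measured around the state's own conditional mean, the center-stable manifold never has to be located.

We thus ask:

*Can both guarantees for R-ILC be proved from first principles, each by a one-step inequality for a scalar sequence?*

The answer is yes, and it has three parts:

1. We remove momentum, transport, and the change in scaling through one identity for test functions. Applied to the objective, it gives gradient convergence. Applied to a chart, it gives the recursion near a saddle (Appendix A).
2. We prove a nonconvergence criterion by a conditional variance computation. This is the new step, and it replaces the imported theorem (Appendix B).
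3. We deduce saddle avoidance under weaker hypotheses than the original ones (Section 3.2 and Appendix C).

Several ingredients are borrowed. The momentum coefficients and the joint position–scaling state come from Anonymous (2027); the underlying change of variables is standard for heavy-ball methods (Ghadimi et al., 2015; Liu & Yuan, 2023). Lemma 2 is a martingale form of a known entropy bound, which underlies Chang's inequality (Impagliazzo et al., 2014) and Föllmer's drift (Lehec, 2013). Indefinite quadratic forms on differences of states are a classical way to express cone conditions (Lewowicz, 1980; Zgliczyński, 2009). Jin et al. (2017) compare two trajectories to avoid describing the trapped set. To our knowledge, combining conditioning with a signed variance to prove nonconvergence is new.

## 2 PRELIMINARIES AND SETUP

### 2.1 Geometry and Adaptive Scaling

Let $\mathcal M=\prod_{i=1}^n\mathcal M_i$ be a product of smooth Riemannian manifolds, with exponential map $\operatorname{Exp}$, local inverse $\operatorname{Log}$, and parallel transport $P$. We write $|\cdot|$ for tangent and Euclidean norms. Fix $\epsilon>0$ and define

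$$(D_x(v)a)^i=\frac{a^i}{\sqrt{v^i+\epsilon}},\qquad a\in T_x\mathcal M,\quad v\in(-\epsilon,\infty)^n.$$

Parallel transport acts isometrically on each factor, so it commutes with this scaling.

### 2.2 Problem Setup

The objective $f:\mathcal M\to\mathbb R$ is the expected tracking loss, although this interpretation plays no role in the proofs. A filtration $(\mathcal F_k)$ is given. The command $\mathbf u_k$ is $\mathcal F_k$-measurable, and the gradient estimate $g_k\in T_{\mathbf u_k}\mathcal M$ is $\mathcal F_{k+1}$-measurable. Its error is $\xi_k=g_k-\operatorname{grad}f(\mathbf u_k)$.

Relations between random variables are understood almost surely. Every constant implicit in $O(\cdot)$ is deterministic and independent of $k$.

## 3 ALGORITHM AND ANALYSIS

### 3.1 The R-ILC Recursion

Take deterministic schedules $\eta_k,\beta_k,\theta_k$ and put $\omega_k=1-\theta_k$. Starting from $\mathbf u_1$, $\tau_0=0$, and $v_0=0$, R-ILC computes

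$$
\begin{aligned}
m_k&=\beta_k\tau_{k-1}+(1-\beta_k)g_k, & v_k^i&=(1-\omega_k)v_{k-1}^i+\omega_k|g_k^i|^2,\\
s_k&=-\eta_kD_{\mathbf u_k}(v_k)m_k, & \mathbf u_{k+1}&=\operatorname{Exp}_{\mathbf u_k}(s_k),\qquad \tau_k=P_{\mathbf u_k\to\mathbf u_{k+1}}m_k .
\end{aligned}\tag{3.1}
$$

### 3.2 Main Results

**GRADIENT CONVERGENCE AND RATE**

The first assumption and theorem have the same content as those of Anonymous (2027).

**Assumption 1 (Smoothness and gradient estimates).** There are deterministic constants $f_*\in\mathbb R$, $M,L_0,L_1\in[0,\infty)$, and $\rho\in(0,\infty]$ for which the following hold for every $k$.

- The objective is differentiable, and $f(\mathbf u_k)$ is integrable and at least $f_*$.
- The estimates satisfy $\mathbb E[g_k\mid\mathcal F_k]=\operatorname{grad}f(\mathbf u_k)$ and $|g_k|\le M$.
- The step $s_k$ belongs to a minimizing normal domain of $\operatorname{Exp}_{\mathbf u_k}$. All points $y$ in the image of such a domain with $d(\mathbf u_k,y)\le\rho$ satisfy
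$$|P_{y\to\mathbf u_k}\operatorname{grad}f(y)-\operatorname{grad}f(\mathbf u_k)|\le\big(L_0+L_1|\operatorname{grad}f(\mathbf u_k)|\big)\,d(\mathbf u_k,y).$$

**Theorem 1.** *Let Assumption 1 hold. Let $\eta_k>0$ be nonincreasing, $0\le\beta_k\le\beta<1$, and $0<\omega_k\le1$, with*

$$\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty,\qquad\sum_k\eta_k\omega_k<\infty .$$

*Then:*

*(i) $|\operatorname{grad}f(\mathbf u_k)|\to0$ almost surely and in mean square.*

*(ii) $\min_{k\le K}|\operatorname{grad}f(\mathbf u_k)|^2=o\big(1/\sum_{k\le K}\eta_k\big)$ almost surely.*

*Proof sketch.* Correct $f(\mathbf u_k)$ by the first-order effect of the stored momentum. The corrected value obeys the descent inequality of stochastic gradient descent, so $\sum_k\eta_k|\operatorname{grad}f(\mathbf u_k)|^2$ is finite. Both claims follow from this sum. Appendix A gives the full proof.

**AVOIDANCE OF STRICT SADDLES**

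A strict saddle is a critical point $\mathbf u^\dagger$ whose Hessian $H^\dagger$ has a negative eigenvalue. The Hessian may be singular.

**Assumption 2 (Local regularity).** The dimension of $\mathcal M$ is finite, and $f$ is $C^2$ on a neighborhood $U$ of $\mathbf u^\dagger$. There is a locally Lipschitz map $Q:U\to[0,M^2]^n$ with $\mathbb E[|g_k^i|^2\mid\mathcal F_k]=Q_i(\mathbf u_k)$ on $\{\mathbf u_k\in U\}$.

Define

$$v^\dagger=Q(\mathbf u^\dagger),\qquad D^\dagger=D_{\mathbf u^\dagger}(v^\dagger),\qquad K^\dagger=(D^\dagger)^{1/2}H^\dagger(D^\dagger)^{1/2}.$$

The symmetric operator $K^\dagger$ is congruent to $H^\dagger$, so it has a negative eigenvalue. Let $\Pi$ be the orthogonal projection onto its negative spectral subspace. Let $\mathcal T_x:T_x\mathcal M\to T_{\mathbf u^\dagger}\mathcal M$ be factorwise linear isometries, smooth in $x\in U$, with $\mathcal T_{\mathbf u^\dagger}=I$. Write $\widehat\xi_k=\mathcal T_{\mathbf u_k}\xi_k$ if $\mathbf u_k\in U$, and $\widehat\xi_k=0$ otherwise.

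**Assumption 3 (Excitation).** Almost surely on $E^\dagger=\{\mathbf u_k\to\mathbf u^\dagger\}$,

$$\liminf_{k\to\infty}\mathbb E\big[|\Pi(D^\dagger)^{1/2}\widehat\xi_k|^2\,\big|\,\mathcal F_k\big]>0.$$

**Theorem 2.** *In addition to the hypotheses of Theorem 1, let*

$$\omega_k=O(\eta_k),\qquad\sum_k\omega_k=\infty.\tag{3.2}$$

*If $\mathcal S$ is a deterministic, finite or countable set of strict saddles, each satisfying Assumptions 2 and 3, then*

$$\mathbb P(\mathbf u_k\text{ converges to a point of }\mathcal S)=0.$$

This contains Theorem 2 of Anonymous (2027). Assumption 3 is unchanged. The original version of Assumption 2 asks for $f\in C^{2,\nu}$ and $Q\in C^{1,\nu}$ with $\nu\in[1/2,1]$, which implies ours. The original schedule conditions involve the effective step

$$\alpha_k=(1-\beta_k)\gamma_k,\qquad\gamma_k=\sum_{j\ge k}\eta_j\prod_{\ell=k+1}^j\beta_\ell,\tag{3.3}$$

and require, for some $q>0$,

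$$\sum_k\Big(\frac{\omega_k}{\alpha_k}-q\Big)^2<\infty,\qquad\sum_{k>t}\alpha_k^{1+\nu}=o\Big(\big(\textstyle\sum_{k>t}\alpha_k^2\big)^{1/2}\Big).$$

Since $\eta_k\le\gamma_k\le\eta_k/(1-\beta)$, we have $\alpha_k\asymp\eta_k$. The first condition therefore implies (3.2), and the second is not needed. For example, $\eta_k=\omega_k=k^{-p}$ is now admissible for every $p\in(1/2,1]$, whereas the tail condition requires $p\nu>1/2$.

*Proof sketch.* Suppose that convergence to $\mathbf u^\dagger$ has positive probability, and condition on a suitable part of that event. Given the past up to time $N$, let $S_k$ be the expected variance of the unstable coordinates minus small multiples of the other expected variances. Then $S_N=0$, the sequence $S_k$ is bounded, and

$$S_{k+1}\ge(1+\lambda\alpha_k)S_k+\eta_kd_k,\qquad\lambda>0,\quad\sum_kd_k=+\infty.$$

The numbers $d_k$ do not depend on $N$. Taking $N$ to be the last minimizer of their partial sums forces $S_k\to\infty$, a contradiction. Appendices B and C give the full proof.

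## 4 CONCLUSION

Both guarantees for R-ILC reduce to scalar inequalities: a corrected objective descends, and a signed conditional variance grows. The second quantity comes from a quadratic form, so its one-step expansion is exact. No curved invariant manifold contributes a Taylor remainder, which is why the Hölder and tail conditions disappear. Our criterion does use bounded noise and essentially monotone steps. R-ILC satisfies both conditions, but we do not recover the unbounded-noise cases of Raimond & Tarrès (2023).

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain complete proofs and invoke no lemma of Anonymous (2027). Beyond calculus and conditional expectation, they use Jensen's inequality, monotone and dominated convergence, and the almost-sure convergence of $L^2$-bounded martingales.

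## A PROOF OF THEOREM 1

### A.1 Removing the momentum

The moment updates in (3.1) are convex combinations, and transport is isometric. Hence $|m_k|,|\tau_k|\le M$ and $v_k\in[0,M^2]^n$. Unbiasedness gives $|\operatorname{grad}f(\mathbf u_k)|\le M$. The lagged scaling $D_k:=D_{\mathbf u_k}(v_{k-1})$ is $\mathcal F_k$-measurable, and

$$(M^2+\epsilon)^{-1/2}I\preceq D_k\preceq\epsilon^{-1/2}I,\qquad D_{\mathbf u_k}(v_k)=D_k+O(\omega_k),\qquad|s_k|=O(\eta_k).\tag{A.1}$$

Fix a deterministic $k_0$ with $|s_k|\le\rho$ for $k\ge k_0$. Put $c_k=\beta_k\gamma_k=O(\eta_k)$. By (3.1) and (3.3),

$$\gamma_k=\eta_k+c_{k+1},\qquad\gamma_km_k=c_k\tau_{k-1}+\alpha_kg_k.\tag{A.2}$$

**Lemma 1. Momentum correction.** *Let $\varphi$ be either $f$ or a smooth, compactly supported map from $\mathcal M$ to a Euclidean space. Define the $\mathcal F_k$-measurable variable*

$$\varphi_k^\sharp:=\varphi(\mathbf u_k)-c_k\,\mathrm d\varphi_{\mathbf u_k}[D_k\tau_{k-1}]=\varphi(\mathbf u_k)+O(\eta_k).$$

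*Then, for $k\ge k_0$,*

$$\varphi_{k+1}^\sharp=\varphi_k^\sharp-\alpha_k\,\mathrm d\varphi_{\mathbf u_k}[D_kg_k]+O(\eta_k^2+\eta_k\omega_k).$$

*Proof.* Let $p=D_{\mathbf u_k}(v_k)m_k$ and $\psi(t)=\varphi(\operatorname{Exp}_{\mathbf u_k}(-tp))$ for $0\le t\le\eta_k$. The velocity of a geodesic is parallel, so at time $\eta_k$ it equals $-D_{k+1}\tau_k$.

We have $\psi'(t)=\psi'(0)+O(\eta_k)$ on the whole interval. For $\varphi=f$, this follows from Assumption 1 with Lipschitz constant $L_0+L_1M$. In the other case, the Hessian of $\varphi$ is bounded. The mean value theorem and (A.2) now give

$$\varphi^\sharp_{k+1}=\psi(\eta_k)+c_{k+1}\psi'(\eta_k)=\varphi(\mathbf u_k)-\mathrm d\varphi_{\mathbf u_k}[\gamma_kp]+O(\eta_k^2).$$

Finally, $\gamma_kp=c_kD_k\tau_{k-1}+\alpha_kD_kg_k+O(\eta_k\omega_k)$ by (A.1) and (A.2). □

### A.2 Convergence and rate

Write $b_k=|\operatorname{grad}f(\mathbf u_k)|$. The variables $f_k^\sharp$ are integrable and uniformly bounded below. Lemma 1, unbiasedness, and (A.1) yield

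$$\mathbb Ef^\sharp_{k+1}\le\mathbb Ef_k^\sharp-\frac{1-\beta}{\sqrt{M^2+\epsilon}}\,\eta_k\,\mathbb Eb_k^2+O(\eta_k^2+\eta_k\omega_k),\qquad k\ge k_0.$$

Summation gives $\mathbb E\sum_k\eta_kb_k^2<\infty$. Fix a path on which this series is finite.

By Assumption 1, $|b_{k+1}-b_k|\le C\eta_k$ for some constant $C$ and all $k\ge k_0$. Thus

$$|b_{k+1}^3-b_k^3|\le3C\eta_k(b_k+C\eta_k)^2\le6C\eta_kb_k^2+6C^3\eta_k^3 .$$

The right side is summable, so $b_k$ converges. Its limit is zero because $\sum_k\eta_k=\infty$. Since $b_k\le M$, dominated convergence gives $\mathbb Eb_k^2\to0$. This proves (i).

For (ii), consider the series $\sum_k\mathbf 1_{\{k\le K\}}\,\eta_k\min_{j\le K}b_j^2$. Its $k$-th term is at most $\eta_kb_k^2$ and tends to zero as $K\to\infty$. By dominated convergence, the sum tends to zero. □

## B A VARIANCE CRITERION FOR NONCONVERGENCE

Call $(e_k)$ a *noise sequence* if its terms lie in a Euclidean space, $e_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[e_k\mid\mathcal F_k]=0$, and $|e_k|\le R$ for a deterministic $R>0$.

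Given an event $A$ with $\mathbb P(A)>0$, let $\overline{\mathbb E}$ denote expectation under $\mathbb P(\,\cdot\mid A)$, and put $\|Y\|_A^2=\overline{\mathbb E}|Y|^2$. The event $A$ may depend on the entire trajectory.

### B.1 The bias caused by conditioning

**Lemma 2. Square-summable bias.** *Every noise sequence satisfies*

$$\sum_k\big\|\overline{\mathbb E}[e_k\mid\mathcal F_k]\big\|_A^2\le2R^2\log\frac1{\mathbb P(A)}.$$

*Proof.* Rescale so that $R=1$. Let $a_k$ be an $\mathcal F_k$-measurable version of $\overline{\mathbb E}[e_k\mid\mathcal F_k]$ with $|a_k|\le1$ everywhere. Convexity of the exponential on $[-|a_k|,|a_k|]$ gives

$$\mathbb E\big[\exp\langle a_k,e_k\rangle\mid\mathcal F_k\big]\le\cosh|a_k|\le\exp(|a_k|^2/2).$$

Therefore $Z=\sum_{k\le K}\big(\langle a_k,e_k\rangle-|a_k|^2/2\big)$ satisfies $\mathbb E\exp Z\le1$. By the definition of $a_k$ and Jensen's inequality,

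$$\frac12\sum_{k\le K}\|a_k\|_A^2=\overline{\mathbb E}Z\le\log\overline{\mathbb E}\exp Z\le\log\frac1{\mathbb P(A)}.$$

Let $K\to\infty$. □

### B.2 Growth of the signed variance

The next result uses only the following properties of the deterministic steps: $\eta_k$ is positive and nonincreasing, $\sum_k\eta_k=\infty$, $\sum_k\eta_k^2<\infty$, and $\alpha_k\asymp\eta_k$.

**Proposition 1. Nonconvergence criterion.** *In a Euclidean space, let $X_k$ be $\mathcal F_k$-measurable and let $(e_k)$ be a noise sequence. Let $h_k$ be deterministic, continuous, uniformly bounded vector fields on a closed ball $\mathcal B$. Suppose that $V(w)=\langle Jw,w\rangle$, with $J$ symmetric, satisfies*

$$2\langle J(X-X'),h_k(X)-h_k(X')\rangle\ge\lambda V(X-X')+\mu|X-X'|^2\tag{B.1}$$

*for some $\lambda,\mu>0$, all $k$, and all $X,X'\in\mathcal B$. Fix $\sigma>0$ and an index $k_1$. Let $A$ be an event on which $h_k(X_k)\to0$ and, for all $k\ge k_1$,*

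$$X_k\in\mathcal B,\qquad X_{k+1}=X_k+\alpha_k\big(h_k(X_k)+e_k\big)+O(\eta_k^2),\qquad\mathbb E[V(e_k)\mid\mathcal F_k]\ge\sigma.\tag{B.2}$$

*Then $\mathbb P(A)=0$.*

*Proof.* Suppose that $\mathbb P(A)>0$. We work under $\mathbb P(\,\cdot\mid A)$ with $k\ge k_1$, so all random variables below are bounded.

*Step 1: the noise survives conditioning.* Put

$$\Delta_k=\frac{X_{k+1}-X_k}{\alpha_k},\qquad r_k=\overline{\mathbb E}[\Delta_k\mid\mathcal F_k]-h_k(X_k)=\overline{\mathbb E}[e_k\mid\mathcal F_k]+O(\eta_k).$$

Lemma 2 gives

$$\sum_k\|r_k\|_A^2<\infty.\tag{B.3}$$

The scalars $V(e_k)-\mathbb E[V(e_k)\mid\mathcal F_k]$ also form a noise sequence. By Lemma 2, their $\overline{\mathbb E}$-means tend to zero. Hence (B.2) gives $\liminf_k\overline{\mathbb E}V(e_k)\ge\sigma$.

For an index $N$ to be chosen in Step 3, write $Y^\circ=Y-\overline{\mathbb E}[Y\mid\mathcal F_N]$. If $k\ge N$, the tower property and the contractivity of conditional expectation give

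$$\|\Delta_k^\circ-e_k\|_A\le\|\Delta_k-e_k\|_A+\big\|\overline{\mathbb E}[\Delta_k\mid\mathcal F_k]\big\|_A\le2\|h_k(X_k)\|_A+\|r_k\|_A+O(\eta_k).$$

The right side does not involve $N$, and it tends to zero by dominated convergence and (B.3). Since $V$ is Lipschitz on bounded sets, there is $k_2\ge k_1$ such that

$$\overline{\mathbb E}V(\Delta_k^\circ)\ge\sigma/2\qquad\text{whenever }k\ge N\ge k_2.\tag{B.4}$$

*Step 2: the one-step inequality.* For $k\ge N\ge k_2$, define

$$S_k=\overline{\mathbb E}V(X_k^\circ).$$

Then $S_N=0$, and $(S_k)$ is bounded because $X_k\in\mathcal B$. Since $X_{k+1}^\circ=X_k^\circ+\alpha_k\Delta_k^\circ$,

$$S_{k+1}=S_k+2\alpha_k\overline{\mathbb E}\langle JX_k^\circ,\Delta_k^\circ\rangle+\alpha_k^2\,\overline{\mathbb E}V(\Delta_k^\circ).$$

The conditional mean $\overline X_k=X_k-X_k^\circ$ lies in $\mathcal B$ by convexity. The vector $JX_k^\circ$ is $\mathcal F_k$-measurable, and it is orthogonal in $L^2$ to all $\mathcal F_N$-measurable vectors, including $h_k(\overline X_k)$. Applying (B.1) to the pair $X_k,\overline X_k$, we obtain

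$$
\begin{aligned}
2\overline{\mathbb E}\langle JX_k^\circ,\Delta_k^\circ\rangle
&=2\overline{\mathbb E}\big\langle JX_k^\circ,\;h_k(X_k)-h_k(\overline X_k)+r_k\big\rangle\\
&\ge\lambda S_k+\mu\|X_k^\circ\|_A^2-2\|J\|\,\|X_k^\circ\|_A\|r_k\|_A\\
&\ge\lambda S_k-\mu^{-1}\|J\|^2\|r_k\|_A^2 .
\end{aligned}
$$

Together with (B.4) and $\alpha_k\asymp\eta_k$, this yields

$$S_{k+1}\ge(1+\lambda\alpha_k)S_k+\eta_kd_k,\qquad d_k:=c\,\eta_k-C\|r_k\|_A^2.\tag{B.5}$$

The constants $c,C>0$, and hence the deterministic numbers $d_k$, do not depend on $N$.

*Step 3: the choice of $N$.* By (B.3), the partial sums $t_k=\sum_{j=k_2}^{k-1}d_j$ tend to $+\infty$. Let $N\ge k_2$ be their last minimizer. Then there is $\delta>0$ with $t_k-t_N\ge\delta$ for all $k>N$.

Put $\pi_k=\prod_{j=N}^k(1+\lambda\alpha_j)$. Then $\pi_k\to\infty$, and the weights $\ell_k=\eta_k/\pi_k$ decrease. Iterating (B.5) from $S_N=0$ and summing by parts gives

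$$\frac{S_{K+1}}{\pi_K}\ge\sum_{k=N}^K\ell_kd_k=\ell_K(t_{K+1}-t_N)+\sum_{k=N}^{K-1}(\ell_k-\ell_{k+1})(t_{k+1}-t_N)\ge\delta\ell_N>0.$$

Thus $S_K\to\infty$, which contradicts boundedness. □

## C PROOF OF THEOREM 2

By countable subadditivity, it suffices to fix $\mathbf u^\dagger\in\mathcal S$ and show that $\mathbb P(E^\dagger)=0$. Suppose instead that $\mathbb P(E^\dagger)>0$.

### C.1 Limit of the second moment

The residuals $\zeta_k^i=|g_k^i|^2-\mathbb E[|g_k^i|^2\mid\mathcal F_k]$ form a noise sequence in $\mathbb R^n$. When $\mathbf u_k\in U$,

$$v_k=v_{k-1}+\omega_k\big(Q(\mathbf u_k)-v_{k-1}+\zeta_k\big).\tag{C.1}$$

By (3.2), $\sum_k\omega_k^2<\infty$. The martingale series $\sum_k\omega_k\zeta_k$ therefore converges, and its tails $T_k=\sum_{j>k}\omega_j\zeta_j$ tend to zero. On $E^\dagger$, the vector $a_k=v_k-v^\dagger+T_k$ eventually satisfies

$$a_k=(1-\omega_k)a_{k-1}+\omega_k\big(Q(\mathbf u_k)-v^\dagger+T_{k-1}\big).$$

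For any $\delta>0$, the last bracket eventually has norm at most $\delta$. From then on, $(|a_k|-\delta)_+\le(1-\omega_k)(|a_{k-1}|-\delta)_+$. Since $\sum_k\omega_k=\infty$, we conclude that $v_k\to v^\dagger$ on $E^\dagger$.

### C.2 The recursion near the saddle

Choose a smooth, compactly supported map $\varphi:\mathcal M\to T_{\mathbf u^\dagger}\mathcal M$ that equals $(D^\dagger)^{-1/2}\operatorname{Log}_{\mathbf u^\dagger}$ near $\mathbf u^\dagger$. Its local inverse is $x(z)=\operatorname{Exp}_{\mathbf u^\dagger}((D^\dagger)^{1/2}z)$. The map

$$F(z,v)=\mathrm d\varphi_{x(z)}\big[D_{x(z)}(v)\operatorname{grad}f(x(z))\big]$$

is $C^1$ near $X^\dagger=(0,v^\dagger)$. Because the gradient vanishes at $\mathbf u^\dagger$, only its derivative contributes to $\mathrm dF_{X^\dagger}$:

$$\mathrm dF_{X^\dagger}[z,v]=(D^\dagger)^{-1/2}D^\dagger H^\dagger(D^\dagger)^{1/2}z=K^\dagger z.\tag{C.2}$$

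The ratios $q_k=\omega_k/\alpha_k$ are positive and bounded by (3.2). Define

$$
\begin{aligned}
X_k&=(\varphi_k^\sharp,\;v_{k-1}),\\
h_k(z,v)&=\big(-F(z,v),\;q_k(Q(x(z))-v)\big),\\
e_k&=\big(-\mathrm d\varphi_{\mathbf u_k}[D_k\xi_k],\;q_k\zeta_k\big).
\end{aligned}
$$

The variables $X_k$ and $e_k$ are defined on the whole probability space, and $(e_k)$ is a noise sequence with some bound $R$. The fields $h_k$ vanish at $X^\dagger$ and are Lipschitz, uniformly in $k$, on a closed ball $\mathcal B_0$ centered there.

On $E^\dagger$, both $X_k$ and $\widetilde X_k=(\varphi(\mathbf u_k),v_{k-1})=X_k+O(\eta_k)$ tend to $X^\dagger$. In particular, $h_k(X_k)\to0$. From some random index on, both points lie in $\mathcal B_0$ and $\mathbf u_k=x(\varphi(\mathbf u_k))\in U$. Lemma 1 and (C.1) then give

$$X_{k+1}-X_k=\alpha_k\big(h_k(\widetilde X_k)+e_k\big)+O(\eta_k^2)=\alpha_k\big(h_k(X_k)+e_k\big)+O(\eta_k^2).\tag{C.3}$$

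Only the starting index is random here; the implicit constants are deterministic.

Split each $w=(z,v)$ into $w^{\mathrm u}=\Pi z$, $w^{\mathrm s}=z-\Pi z$, and $w^{\mathrm v}=v$. On $E^\dagger$, the $\mathcal F_k$-measurable operators $\mathrm d\varphi_{\mathbf u_k}D_k\mathcal T_{\mathbf u_k}^{-1}$ converge to $(D^\dagger)^{1/2}$. As $|\xi_k|\le2M$, the difference between $\mathbb E[|e_k^{\mathrm u}|^2\mid\mathcal F_k]$ and the conditional expectation in Assumption 3 tends to zero there. Hence, for some deterministic $\sigma>0$, the event

$$E_\sigma=E^\dagger\cap\Big\{\liminf_k\mathbb E\big[|e_k^{\mathrm u}|^2\mid\mathcal F_k\big]>2\sigma\Big\}$$

has positive probability.

### C.3 The quadratic form

Let $-\lambda$ be the negative eigenvalue of $K^\dagger$ closest to zero. Let $\Lambda$ be a common Lipschitz constant of the maps $q_kQ(x(\cdot))$ on $\mathcal B_0$. First choose $\kappa\in(0,1]$, and then a closed ball $\mathcal B\subseteq\mathcal B_0$ of positive radius centered at $X^\dagger$, so that

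$$\kappa R^2\le\sigma,\qquad\Lambda\sqrt\kappa\le\frac\lambda8,\qquad\sup_{X\in\mathcal B}\|\mathrm dF_X-\mathrm dF_{X^\dagger}\|\le\frac{\lambda\kappa^2}8.\tag{C.4}$$

Set

$$
\begin{aligned}
V(w)=\langle Jw,w\rangle&=|w^{\mathrm u}|^2-\kappa|w^{\mathrm s}|^2-\kappa^2|w^{\mathrm v}|^2,\\
W(w)&=|w^{\mathrm u}|^2+\kappa|w^{\mathrm s}|^2+\kappa^2|w^{\mathrm v}|^2 .
\end{aligned}
$$

Then $\|J\|=1$ and $2|w^{\mathrm u}|^2=V(w)+W(w)$. Moreover, both $\kappa|w|$ and $\sqrt\kappa\,|w^{\mathrm u}+w^{\mathrm s}|$ are at most $\sqrt{W(w)}$.

Let $X,X'\in\mathcal B$ and $w=X-X'$. By (C.2), the difference $h_k(X)-h_k(X')$ is the sum of three terms: the linear term $\big(-K^\dagger(w^{\mathrm u}+w^{\mathrm s}),-q_kw^{\mathrm v}\big)$, the linearization error of $-F$, and the increment of $q_kQ(x(\cdot))$. Pairing the linear term with $Jw$ gives

$$-\langle w^{\mathrm u},K^\dagger w^{\mathrm u}\rangle+\kappa\langle w^{\mathrm s},K^\dagger w^{\mathrm s}\rangle+\kappa^2q_k|w^{\mathrm v}|^2\ge\lambda|w^{\mathrm u}|^2 .$$

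Bounding the other two terms with (C.4), we obtain

$$
\begin{aligned}
\langle Jw,h_k(X)-h_k(X')\rangle
&\ge\lambda|w^{\mathrm u}|^2-\frac{\lambda\kappa^2}{8}|w|^2-\kappa^2\Lambda\,|w^{\mathrm v}|\,|w^{\mathrm u}+w^{\mathrm s}|\\
&\ge\frac\lambda2\big(V(w)+W(w)\big)-\frac\lambda8W(w)-\frac\lambda8W(w).
\end{aligned}
$$

Since $W(w)\ge\kappa^2|w|^2$, this proves (B.1) with $\mu=\lambda\kappa^2/2$.

### C.4 Completion

By (C.4), $V(e_k)\ge|e_k^{\mathrm u}|^2-\sigma$. Together with $X_k\to X^\dagger$ and (C.3), this shows that almost every path in $E_\sigma$ satisfies all of (B.2) from some index on. There are countably many indices, so for some deterministic $k_1$ the event

$$A=E_\sigma\cap\{\text{(B.2) holds for every }k\ge k_1\}$$

has positive probability. Since $h_k(X_k)\to0$ on $A$, this contradicts Proposition 1. Therefore $\mathbb P(E^\dagger)=0$, and Theorem 2 follows. □
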